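# Learning Chordal I-maps of Minimum Width with an Optimal Number of Independence Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

De Campos and Huete showed how to learn, from conditional independence tests, a minimal chordal I-map of any dependency model isomorphic to an undirected graph. We determine how many tests are needed to learn one whose largest clique is also as small as possible. If the graph has $n$ nodes and fixed treewidth $k\ge1$, and conditioning sets may contain at most $t\ge k$ variables, the answer is $\Theta(n^2+(n/t)^k)$. The upper bound is the expected cost of a randomized algorithm that never errs and is not told $k$. The lower bound applies to randomized algorithms, even on decomposable models. The previous bounds were $n^{k+2}$ and $\Omega((n/t)^{k-3})$. For decomposable models and $t=k$, we attain the optimum deterministically.

## 1 INTRODUCTION

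Exact inference in a graphical model is usually carried out on a chordal graph, at a cost exponential in the size of its largest clique. When this graph is learned from independence tests, two more costs appear. One is the number of tests. The other is their *order*, the size of the conditioning set, which governs their reliability. These two costs compete, since $\binom n2$ tests reveal any undirected graph if each may condition on all the other variables.

De Campos and Huete (1997) gave an algorithm that finds a minimal chordal I-map of any model isomorphic to an undirected graph, using tests of increasing order. Their theorem bounds neither the size of the cliques nor the number of tests. For fixed treewidth $k$, polynomial algorithms were later given in a statistical setting (Narasimhan and Bilmes 2004, Chechetka and Guestrin 2007) and for directed graphs (Talvitie and Parviainen 2020). Fewer queries suffice with other oracles, such as those returning covariances (Lugosi et al. 2021) or lists of components (Harviainen and Parviainen 2025).

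For independence tests on undirected models, the best results we know are those of Korhonen, Fomin and Parviainen (2024). They obtain minimum width with $n^{k+2}$ tests of order at most $k$. They also prove a lower bound of $\Omega((n/t)^{k-3})$ tests of order at most $t$, for $t$ up to about $\sqrt n$, which holds even for chordal graphs of bounded degree.

Our purpose is to close this gap. For every fixed $k\ge1$ and every $t\ge k$, we show that the optimal expected number of tests for learning a minimal chordal I-map of minimum width is

$$\Theta\big(n^2+(n/t)^k\big).$$

For $t<k$ the task is impossible. Thus, for $k\ge2$, the exponent at the least possible order is exactly $k$. Moreover, a quadratic number of tests suffices precisely when $t=\Omega(n^{1-2/k})$.

Section 2 collects notation and earlier results. Section 3 gives a deterministic algorithm for decomposable models. Section 4 treats arbitrary undirected graphs and proves the upper bound (Theorem 5). Section 5 proves the matching lower bound (Theorem 6), and Section 6 discusses what remains open.

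## 2 PRELIMINARIES

Throughout, $M=(U,I)$ is a dependency model isomorphic to a hidden undirected graph $G$, and $n=|U|$. A *test* asks for the truth value of $I(x,y|Z)$, where $x,y$ are distinct nodes outside $Z$. It is true if and only if $x$ and $y$ lie in different components of $G-Z$, and its *order* is $|Z|$. Answers are exact, and the cost of an algorithm is its number of tests. The notation $O_k$ hides factors that depend only on $k$.

A graph on $U$ is an *I-map* of $M$ exactly when it contains $G$. A chordal I-map is *minimal* if it contains no other chordal I-map. A *separation* is a partition $(A,S,B)$ of $U$, with empty parts allowed, such that $G$ has no edge between $A$ and $B$. We call $S$ its *separator*.

### 2.1 CHORDAL GRAPHS AND TREEWIDTH

A graph is *chordal* if it has no induced cycle of length at least four. A *clique* is a maximal complete set, and the *width* of a chordal graph is the size of its largest clique minus one. The *treewidth* $\operatorname{tw}(G)$ is the least width of a chordal graph containing $G$. We always write $k=\operatorname{tw}(G)$.

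We use three standard facts (see Blair and Peyton 1993 for background).

**(F1)** A graph $T$ is chordal if and only if it has a *perfect ordering*, one in which the set $L(v)$ of later neighbors of each node $v$ is complete. Its width is then $w=\max_v|L(v)|$, so it has at most $wn$ edges. A path from $v$ to a later node, with all its interior nodes earlier than $v$, ends in $L(v)$, as one sees by repeatedly bypassing the earliest interior node. Hence $L(v)$ separates $v$ from every later node outside $L(v)$.

**(F2)** In a chordal graph, every inclusion-minimal set separating two given nodes is complete.

**(F3)** If $Q$ is a clique of a chordal graph $T$, then each component of $T-Q$ *misses* some $q\in Q$, that is, contains no neighbor of $q$. Indeed, its neighbors in $Q$ all belong to one clique adjacent to $Q$ in a join tree. Also, for any set of nodes $P$, some clique $Q$ leaves at most $|P|/2$ nodes of $P$ in each component of $T-Q$.

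### 2.2 EARLIER RESULTS

These are the two theorems that we strengthen.

**Theorem 1 (de Campos and Huete, 1997)** *A minimal chordal I-map of $M$ can be learned from independence tests. If $M$ is decomposable, that is, if $G$ is chordal, the result is $G$.*

**Theorem 2 (Korhonen, Fomin and Parviainen, 2024)** *A chordal I-map of width $k$ can be learned deterministically with at most $n^{k+2}$ tests of order at most $k$.*

The second theorem is proved by performing every test of order at most $k$. Let $G^j$ be the graph in which two nodes are adjacent when no set of at most $j$ other nodes separates them in $G$. We call $H$ a *$j$-sketch* if $G\subseteq H\subseteq G^j$. The next observation is essentially that of Bodlaender (2003) and Korhonen et al. (2024).

**Proposition 1** *Let $H$ be a $j$-sketch.*

*(a) If $|S|\le j$, then $G-S$ and $H-S$ have the same components.*

*(b) We have $\operatorname{tw}(H)\le j$ if and only if $k\le j$. In that case, a minimal chordal I-map of width $k$ can be computed from $H$ without further tests.*

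**Proof.** An edge of $H-S$ joins two nodes that $S$ does not separate in $G$, which gives (a).

Let $T\supseteq G$ be chordal of width at most $j$. By (F1), any two nonadjacent nodes of $T$ are separated by at most $j$ nodes in $T$, and hence in $G$. So $T\supseteq G^j\supseteq H$. Thus $G$ and $H$ have the same chordal supergraphs of width at most $j$. Among those of minimum width, any one with the fewest edges is minimal. □

We also need a version of the usual balanced separator lemma, with $j$ nodes in the separator. For a given $j\ge0$, put

$$\varepsilon=\frac1{4(j+1)},\qquad \gamma=\frac{\varepsilon^2}{2}.$$

**Proposition 2** *If $k\le j$ and $P\subseteq U$ has at least $1/\varepsilon$ nodes, there is a separation $(A,S,B)$ with $|S|\le j$ such that each of $A$ and $B$ contains at least $\varepsilon|P|$ nodes of $P$.*

**Proof.** Take a chordal $T\supseteq G$ of width at most $j$, and the clique $Q$ that (F3) gives for $P$. The weight of a set will be its number of nodes in $P$.

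The components of $T-Q$ have total weight at least $3|P|/4$. So some $q\in Q$ is missed by components of total weight at least $3\varepsilon|P|$. If one of them has weight at least $\varepsilon|P|$, let it be $A$. Otherwise, add them to $A$ one at a time until its weight reaches $\varepsilon|P|$. In both cases $A$ has weight at most $|P|/2$.

Put $S=Q\setminus\{q\}$. The set $B$ of remaining nodes has weight at least $|P|/2-j\ge|P|/4\ge\varepsilon|P|$. □

## 3 RECOVERING CHORDAL GRAPHS WITH FEW TESTS

In this section $G$ is chordal. Like de Campos and Huete (1997), we cut it along complete separators of increasing size. The saving comes at the last and most expensive size: once one separator is known, another can be found by exchanging at most one node.

A set $D\subseteq U$ is a *block* if, for $x,y\in D$ and $Z\subseteq D\setminus\{x,y\}$, the statement $I(x,y|Z)$ is equivalent to separation in the induced graph $G[D]$. Suppose that such a test is true. To *cut* $D$, we find the component $A$ of $x$ in $G[D]-Z$, using at most $|D|$ tests. We then replace $D$ by $A\cup Z$ and $D\setminus A$, and give both sets the *anchor* $Z$. Figure 1 shows the algorithm.

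```
Start with the single block U. For j = 0, 1, 2, ... do:
1  Erase all anchors. Examine once each block D with |D| ≥ j+2,
   including new ones, and cut it at the first true test:
   a  If D has no anchor, choose j+2 nodes of D, and test each
      pair of them given each j-subset of D avoiding the pair.
   b  If D has anchor S, choose distinct y1, y2 in D \ S.
      For each c in D \ S, put Q = S ∪ {c}, and test
      I(y,q | Q \ {q}) for all q in Q and y in {y1,y2} \ Q.
2  If all blocks have at most j+1 nodes, stop and output the
   union of the complete graphs on the blocks.
3  For each j-subset Z of U, and each block D ⊇ Z with
   |D| ≥ j+2, including new ones, test one node of D \ Z
   against all the others given Z. Cut D if a test is true.
```

Figure 1: Algorithm for Decomposable Models

**Theorem 3** *If $M$ is decomposable, the algorithm in Figure 1 outputs $G$ after $O_k(n^2+n^k)$ tests, all of order at most $k$.*

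**Proof.** 1. We claim that during stage $j$ the current sets are blocks, every edge of $G$ lies in one of them, and no block $D$ has a set of fewer than $j$ nodes that disconnects $G[D]$. This holds initially.

Under this hypothesis, the set $Z$ used in a cut is a minimal separator, so it is complete by (F2). A path of $G[D]$ that leaves one of the two new sets and returns must do so through $Z$, and can therefore be shortcut. So both sets are blocks, and they inherit the absence of smaller separators. Each edge of $G[D]$ lies in one of them.

After step 3 has treated $Z$, that set disconnects no current or future block containing it. This gives the claim for stage $j+1$.

By the claim, a block with at most $j+1$ nodes is complete in $G$. Any output is therefore correct.

2. Suppose that stage $k$ is reached. We show that step 1 cuts every block it examines, so that the algorithm stops at step 2.

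In case (a), the $k+2$ chosen nodes include a nonadjacent pair. By (F1), this pair has a separator in $G[D]$ with at most $k$ nodes. By the claim, that separator has exactly $k$ nodes.

In case (b), let $Q$ be a clique of $G[D]$ containing $S$. Since $|Q|\le k+1$, some $y\in\{y_1,y_2\}$ lies outside $Q$. By (F3), there is $q\in Q$ such that $Q\setminus\{q\}$ separates $y$ from $q$. The claim forces $|Q|=k+1$, so this test is among those listed.

3. A cut at stage $j$ preserves the sum of $|D|-j$ over all blocks, and both new terms are positive. So a block with $m\ge j+2$ nodes at the start of the stage ends as at most $m-j$ blocks, of total size at most $(j+1)m$. Hence the number of cuts and the total size of the blocks are always $O_k(n)$.

The cuts and the steps 1(b) therefore cost $O_k(n^2)$ in all, and the steps 1(a) cost $O_k(n+n^k)$. In step 3, the examinations that lead to a cut cost $O_k(n^2)$ in all, and the others cost $O_k(n)$ for each $Z$. Since step 3 runs only for $j<k$, the bound follows. □

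## 4 LEARNING CHORDAL I-MAPS OF MINIMUM WIDTH

When $G$ is not chordal, its minimal separators need not be complete. The nodes that separate two members of a part may then lie outside that part, and the previous argument fails. We use balanced divisions instead. For a parameter $j$, with $\varepsilon$ and $\gamma$ as above, we shall construct a $j$-sketch and then apply Proposition 1.

### 4.1 SELECTING A CONDITIONING SET

Let $D$ be a set of $m\ge1$ nodes. We say that $Z$ *breaks* $D$ if every component of $G-Z$ contains at most $(1-\gamma)m$ nodes of $D$. If these components contain $a_1,a_2,\dots$ nodes of $D$, put

$$p_D(Z)=1-\sum_i (a_i/m)^2.$$

This is the probability that two independent uniform nodes of $D$ fail to lie in a common component of $G-Z$. If $p_D(Z)\ge\varepsilon^2$, then $Z$ breaks $D$, because $\sqrt{1-\varepsilon^2}\le1-\gamma$.

Lugosi et al. (2021) estimate such a sum of squares from random pairs in order to find central nodes. We combine their idea with *median elimination* (Even-Dar, Mannor and Mansour 2006). Given $N$ coins and $\eta>0$, that method makes $O(N/\eta^2)$ tosses and, with probability at least $1/2$, returns a coin whose probability of heads is within $\eta$ of the largest.

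**Proposition 3** *Given $D$ and a family $\mathcal Z$ of $N$ sets, a randomized procedure either returns a member that breaks $D$ or correctly reports that there is none. It conditions only on members of $\mathcal Z$, and always makes $O(mN/\varepsilon^4+m^2)$ tests. If some member has $p_D(Z)\ge2\varepsilon^2$, the expected number of tests is $O(N/\varepsilon^4+m)$.*

**Proof.** We can check whether $Z$ breaks $D$ with $2m$ tests. Indeed, tests given $Z$ decide an equivalence relation on $D\setminus Z$, and a class with more than $(1-\gamma)m$ nodes is a strict majority. The majority vote algorithm (Boyer and Moore 1991) finds such a class and its size, if one exists, with at most $2m$ comparisons.

A coin with probability $p_D(Z)$ is tossed by drawing two nodes and making at most one test. A round consists of median elimination with $\eta=\varepsilon^2$, followed by a check of the returned set. We stop when a check succeeds. After $m$ failed rounds, we check every member of $\mathcal Z$. This gives correctness and the first bound.

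Under the additional hypothesis, each round succeeds with probability at least $1/2$. The expected number of rounds is at most two, and the exhaustive check contributes at most $2^{-m}\cdot2mN\le N$ to the expected cost. □

### 4.2 TESTS OF THE LEAST POSSIBLE ORDER

A search through all $j$-subsets of $U$ is too expensive to repeat in every part of a recursion. We therefore give each part a bounded number of outside nodes that can stand for all the others.

Call a separation *small* if its separator has at most $j$ nodes. Its *trace* on $D$ is $(A\cap D,S\cap D,B\cap D)$. A set $W\subseteq D$ is a *border* of $D$ if it contains every node of $D$ that has a neighbor outside $D$.

**Definition 1** *A set $Y\supseteq D$ is a pool for $D$ if, for every small separation, there is a separation with the same trace on $D$ whose separator is no larger and is contained in $Y$.*

The next proposition is an elementary form of the idea behind mimicking networks (Hagerup et al. 1998) and cut-covering sets (Kratsch and Wahlström 2012).

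**Proposition 4** *Let $W$ be a border of $D$. For each trace on $W$ of a small separation, choose a separation with that trace and a separator of minimum size. Let $R$ be the union of the chosen separators. Then $|R|\le j3^{|W|}$, and $D\cup R$ is a pool for $D$.*

**Proof.** There are at most $3^{|W|}$ traces. Let $\sigma$ be a small separation, and let $\tau$ be the one chosen for its trace on $W$. Let $\sigma'$ agree with $\sigma$ on $D$ and with $\tau$ elsewhere. Let $\tau'$ agree with $\tau$ on $D$ and with $\sigma$ elsewhere.

Every edge lies inside $D$ or inside $(U\setminus D)\cup W$, and $\sigma$ and $\tau$ agree on $W$. So $\sigma'$ and $\tau'$ are separations. Writing $|\cdot|$ for the size of the separator, we have

$$|\sigma'|+|\tau'|=|\sigma|+|\tau|.$$

The choice of $\tau$ gives $|\tau'|\ge|\tau|$, so $|\sigma'|\le|\sigma|$. Finally, $\sigma'$ has the trace of $\sigma$ on $D$, and its separator lies in $D\cup R$. □

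Let $\mathrm{Scan}(P,Y)$ test every pair of $P\setminus S$ given $S$, for every $S\subseteq Y$ with $|S|\le j$. This reveals the traces on $P$ of all separations with such a separator $S$, since the components of $G-S$ may be assigned to the two sides arbitrarily.

Algorithm $\mathcal A_j$ calls the procedure in Figure 2 with $(D,W,Y)=(U,\emptyset,U)$. Unless it stops with a report, it outputs the graph of the pairs for which no test was true. Dividing the border to keep it bounded, and otherwise dividing the whole part, is a scheme from treewidth approximation (Robertson and Seymour 1995, Reed 1992). We put $b=2(j+1)/\varepsilon$.

```
Split(D, W, Y)
1  If |D| ≤ 4(j+1)/γ, run Scan(D,Y) and return.
2  If |W| > b, run Scan(W,Y). Choose S ⊆ Y with |S| ≤ j, and
   assign the components of G - S that meet W to sides A and B,
   so that each side has at least ε|W| nodes of W.
3  If |W| ≤ b, use Proposition 3 to choose a set S that breaks D
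   among the subsets of Y with at most j nodes.
4  If no choice exists in line 2 or 3, stop and report k > j.
5  Test every pair of D \ S given S.
   If line 3 was used, assign the components that meet D, one
   at a time, to a side that currently has fewest nodes of D.
   All components not yet assigned belong to A.
6  For X = A and X = B do:
      D' = D ∩ (X ∪ S),   W' = (W ∩ X) ∪ (D ∩ S).
      Run Scan(W',Y) to obtain the set R of Proposition 4 for W'.
      Call Split(D', W', D' ∪ R).
```

Figure 2: Recursive Procedure of Algorithm $\mathcal A_j$

**Proposition 5** *Algorithm $\mathcal A_j$ uses tests of order at most $j$, and either outputs $G^j$ or correctly reports that $k>j$. Its cost is always at most*

$$(j+1)^{O(1)}\,n^{j+1}/j!+O_j(n^2).$$

*If $k\le j$, its expected cost is at most $(j+1)^{O(1)}\,n^{j}/j!+O_j(n^2)$.*

**Proof.** 1. We show that in every call $W$ is a border of $D$, $Y$ is a pool for $D$, and $|W|\le b+j$. This holds in the first call.

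A node of $D'\setminus W'$ lies in $(D\setminus W)\cap X$. Its neighbors lie both in $D$ and in $X\cup S$, so $W'$ is a border of $D'$.

Since $W'\subseteq D$ and $Y$ is a pool for $D$, every trace on $W'$ of a small separation has a minimum separator inside $Y$. So the scan in line 6 supplies $R$, and $D'\cup R$ is a pool for $D'$ by Proposition 4.

After line 3 we have $|W'|\le b+j$. After line 2, each side has more than $2(j+1)$ nodes of $W$, so

$$|W'|\le(b+j)-2(j+1)+j<b.$$

This proves the invariant. It also shows that line 2 is never used in both a call and its child, and that $|Y|\le|D|+O_j(1)$.

2. Suppose that $k\le j$. By Proposition 2 and the pool property, the choice in line 2 exists. For the same reasons, in line 3 some candidate $S$ is the separator of a separation with at least $\varepsilon|D|$ nodes of $D$ on each side. It satisfies $p_D(S)\ge2\varepsilon^2$. Thus any report in line 4 is correct.

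Every test has order at most $j$, so an output graph contains $G^j$. Conversely, let $x,y$ be nonadjacent in $G^j$, and take a deepest call whose set $D$ contains both. If this call has children, then $x$ and $y$ are on opposite sides, and line 5 finds them independent. Otherwise the pool contains a set of at most $j$ nodes separating them, and line 1 finds it.

3. Next we bound the sizes of the parts. Suppose that line 3 is used, with $m=|D|$. After line 5, the two sides differ by at most $(1-\gamma)m$ nodes of $D$, and together they have at least $m-j$. Each therefore has at least

$$(\gamma m-j)/2\ \ge\ \gamma m/4\ >\ j+1$$

nodes of $D$. Hence a call at depth $i$ has $|D|\le(1-\gamma/4)^{\lfloor i/2\rfloor}n$.

After either kind of division, both children have more than $j$ nodes, and their sizes add up to at most $|D|+j$. So at each positive depth the sum of $|D|-j$ is at most $n$, and at each depth the sum of $|D|$ is at most $(j+1)n$. For every $r\ge2$ and every run, it follows that

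$$\sum_{\text{calls}}|D|^r\le(j+1)\,n^r\sum_{i\ge0}(1-\gamma/4)^{\lfloor i/2\rfloor}=O\big((j+1)^3\big)\,n^r.\tag{1}$$

4. In a call with $|D|=m$, the number of subsets of $Y$ with at most $j$ nodes is $N\le2m^j/j!+O_j(1)$. Line 1 costs $O_j(1)$. Each other scan costs at most $(b+j)^2N$, and line 5 costs at most $m^2$.

By Proposition 3, the call, excluding its descendants, always costs at most $(j+1)^{O(1)}m^{j+1}/j!+O_j(m^2)$. If $k\le j$, then by part 2 its expected cost, given everything that preceded it, is at most $(j+1)^{O(1)}m^j/j!+O_j(m^2)$. We sum these bounds using (1), absorbing powers of $m$ below two into the quadratic term. □

**Theorem 4** *There is a randomized algorithm that, given only $U$ and access to tests, always outputs a minimal chordal I-map of $M$ of width $k$. Its tests have order at most $k$, and their expected number is at most*

$$k^{O(1)}\binom nk+O_k(n^2).$$

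*Every run makes $O_k(n^{k+1}+n^2)$ tests.*

**Proof.** Run $\mathcal A_0,\mathcal A_1,\dots$ until some $\mathcal A_j$ outputs a graph of treewidth at most $j$. By Propositions 1 and 5, this happens exactly at $j=k$, and it yields the required I-map.

For the expectation, use the first bound of Proposition 5 for $j<k$ and the second for $j=k$. Note that $n^k/k!\le2\binom nk+O_k(1)$, and that any term $O_k(n^{k-1})$ is at most $\binom nk+O_k(1)$. For the last assertion, use the first bound for every $j\le k$. □

### 4.3 TESTS OF HIGHER ORDER

A conditioning set of size $t$ covers many small candidate separators at once. However, it may separate two nodes without containing any small set that does so. We shall accept such large separators, build a wide chordal I-map from them, and reduce its width afterwards.

The reduction needs at most one test per edge. Korhonen et al. (2024) also examine the edges of a known decomposition, but use $n^{O(k)}$ tests for each.

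**Proposition 6** *Given $j$ and a chordal I-map $T$ of width $w$, a $j$-sketch can be learned with at most one test per edge of $T$, each of order at most $w+j-1$.*

**Proof.** Process the nodes in a perfect ordering of $T$. At node $v$, we accept or reject each edge $va$ with $a\in L(v)$. We maintain that every edge of $G$ considered so far has been accepted, and that all accepted edges belong to $G^j$.

Let $P$ be the set of nodes before $v$, and let $H$ consist of the edges accepted at those nodes. For $a\in L(v)$, let $J$ be the subgraph of $H$ induced by $P\cup\{v,a\}$. This graph is known, and it does not contain $va$.

Suppose first that some $S\subseteq P$ with $|S|\le j$ separates $v$ from $a$ in $J$. We test

$$I\big(v,a\,\big|\,S\cup(L(v)\setminus\{a\})\big),$$

and accept $va$ if and only if the answer is false. To justify this, take a path of $G$ from $v$ to $a$, other than the edge $va$, that avoids $L(v)\setminus\{a\}$. By (F1), its first node later than $v$ lies in $L(v)$, and so it is $a$. Every edge of the path thus has an end in $P$. Hence the path lies in $J$ and meets $S$. The answer is therefore false exactly when $va$ is an edge of $G$.

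If there is no such $S$, we accept $va$ without a test. In this case $va$ belongs to $G^j$. Otherwise, some set $S'$ of at most $j$ nodes would separate $v$ from $a$ in $G$. By Proposition 1(a), it would also separate them in the $j$-sketch $G\cup H$. Then $S'\cap P$ would separate them in $J$, a contradiction. □

Now let $j\ge2$, and put

$$h=\left\lceil\frac{2\ln t}{\gamma}\right\rceil,\qquad s_i=\left\lceil\frac{t}{8j(i+1)^2}\right\rceil\quad(0\le i<h).$$

Choose $t_0(j)\ge4j$ such that $jh\le t/4$ for all $t\ge t_0(j)$. For such $t$,

$$(1-\gamma)^h\le t^{-2}\qquad\text{and}\qquad j\sum_{i<h}s_i\le t/2.\tag{2}$$

A *piece* is a pair $(C,K)$ in which $C$ is a union of components of $G-K$. For $x,y\in C$ and $Z\subseteq C\setminus\{x,y\}$, the test $I(x,y|K\cup Z)$ decides separation by $Z$ in $G[C]$. So we can run $\mathcal A_j$ on $G[C]$ by adding $K$ to every conditioning set. Figure 3 defines algorithm $\mathcal B_j$.

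```
1  Start with the piece (U, ∅), at depth 0. A piece (C,K) is
   final if its depth is h or |C| < 1/ε.
2  For each piece (C,K) that is not final, at depth i, do:
      Partition C into ⌈|C|/s_i⌉ groups of at most s_i nodes.
      Use Proposition 3 to choose a set Z = K ∪ F that breaks C,
      where F is a union of at most j groups. If none, give up.
      Test every pair of C \ Z given Z. For each component C' of
      G - Z inside C, create the piece (C',Z) at depth i+1.
3  For each final piece (C,K), run A_j on G[C], and obtain a
   chordal graph T_C ⊇ G[C] of width at most j from
   Proposition 1. If there is none, give up.
4  Form T as follows. Make each chosen set Z complete. For each
   final piece (C,K), add T_C and all edges between C and K.
5  Apply Proposition 6 to T, and output the resulting graph.
```

Figure 3: Algorithm $\mathcal B_j$

**Proposition 7** *Let $j\ge2$ and $t\ge t_0(j)$. Algorithm $\mathcal B_j$ uses tests of order at most $t$, and either gives up or outputs a $j$-sketch. If $k\le j$, it never gives up, and its expected cost is $O_j(n^2+(n/t)^j)$.*

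**Proof.** 1. By (2), all the sets $K$ and all the candidates $Z$ have at most $t/2$ nodes. The tests in steps 2 and 3 thus have order at most $t/2+j\le t$.

Suppose that step 4 is reached. Each node then belongs to exactly one of the chosen sets $F$ and final sets $C$. Order the nodes by listing first each final $C$, in a perfect ordering of $T_C$, and then the sets $F$, by decreasing depth.

For a node of a final piece $(C,K)$, the later neighbors in $T$ are the nodes of $K$ together with its later neighbors in $T_C$. They form a complete set, since $K$ is empty or is a chosen $Z$. For a node of the set $F$ chosen at $(C,K)$, all neighbors lie in $K\cup C$, and the nodes of $C\setminus F$ come earlier. Its later neighbors therefore lie in the complete set $K\cup F$. By (F1), $T$ is chordal, of width at most $t/2+j$.

2. Given an edge $uv$ of $G$, take the deepest piece $(C,K)$ with $u,v\in C$. If it is final, the edge lies in $T_C$. Otherwise one end, say $u$, lies in $F$. Then either $v\in F$, or $v$ belongs to the chosen set or final set of a descendant piece whose conditioning set contains $u$. In each case $uv$ is an edge of $T$.

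So $T$ is an I-map. Step 5 outputs a $j$-sketch, using at most $n^2$ tests of order at most $t/2+2j\le t$.

3. Suppose that $k\le j$. For a piece that is not final, Proposition 2 with $P=C$ gives a separation $(A,S,B)$. Some candidate $Z$ contains $K\cup(S\cap C)$. A component of $G-Z$ that meets $C$ lies inside $C\setminus S$, so it cannot meet both $A$ and $B$. Hence $p_C(Z)\ge2\varepsilon^2$, and step 2 does not give up. Neither does step 3, since $\operatorname{tw}(G[C])\le k$.

A piece at depth $i$ with $m=|C|$ has $O_j((m/s_i)^j+1)$ candidates. By Proposition 3, its expected cost in step 2, given the past, is $O_j((m/s_i)^j+m^2)$. In every run, the sets $C$ at depth $i$ are disjoint and have at most $(1-\gamma)^in$ nodes each. The expected cost of step 2 is therefore

$$O_j\Big(\sum_{i\ge0}\Big[(i+1)^{2j}(1-\gamma)^{i(j-1)}(n/t)^j+(1-\gamma)^in^2\Big]\Big)=O_j\big((n/t)^j+n^2\big).$$

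By Proposition 5, a final piece of size $m$ has expected cost $O_j(m^j)$. The final sets are disjoint, so those with $m<1/\varepsilon$ cost $O_j(n)$ in all. The others have $m\le n/t^2$ by (2), and for them

$$\sum m^j\le n\,(n/t^2)^{j-1}\le(n/t)^j,$$

because $2j-2\ge j$. □

We can now prove the main result.

**Theorem 5** *There is a randomized algorithm, receiving only $U$, $t$ and access to tests, with the following property. If $M$ is isomorphic to an undirected graph of treewidth $k\le t$, the algorithm always outputs a minimal chordal I-map of $M$ of width $k$. Its tests have order at most $t$, and their expected number is*

$$O_k\big(n^2+(n/t)^k\big).$$

**Proof.** We interleave the algorithm of Theorem 4 with the finitely many algorithms $\mathcal B_j$ for which $j\ge2$ and $t_0(j)\le t$. In round $\ell=1,2,\dots$, the first algorithm makes its next test, and each $\mathcal B_j$ that is still running makes its next test if $2^j$ divides $\ell$. The first $\ell$ rounds contain at most $2\ell$ tests, all of order at most $t$.

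We stop when the first algorithm finishes, or when some $\mathcal B_j$ outputs a graph of treewidth at most $j$. Theorem 4, or Propositions 7 and 1, then give the required I-map.

If $k\le1$ or $t<t_0(k)$, Theorem 4 bounds the expected number of rounds by $O_k(n^2+n^k)$. In these cases that is $O_k(n^2+(n/t)^k)$, where $(n/t)^0$ is read as $1$. Otherwise $\mathcal B_k$ takes part, and its output has treewidth $k$. If it would make $X$ tests on its own, we stop within $2^k(X+1)$ rounds, and Proposition 7 bounds the expectation of $X$. □

## 5 OPTIMALITY OF THE NUMBER OF TESTS

The lower bound holds even if $k$ is known, the model is decomposable, and the algorithm may err. Following Korhonen et al. (2024), we compare the true run with one in which every test is false, but we use graphs with only one minimal separator. The quadratic term comes from the familiar difficulty of finding a single hidden edge.

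**Theorem 6** *Let $k\ge1$, $n\ge k+3$ and $t\le n-2$. Suppose that a randomized algorithm makes at most $q$ tests, all of order at most $t$. Suppose also that, for every decomposable model on $U$ of treewidth $k$, it outputs a chordal I-map of width $k$ with probability at least $1/2$. Then $t\ge k$, and*

$$q\ \ge\ \max\left\{\frac{\binom nk}{2\binom tk}-1,\ \ \frac12\binom{n-k-1}{2}-kn\right\}.$$

**Proof.** 1. For a $k$-subset $K$ of $U$, let $G_K$ contain exactly the edges with an end in $K$. These $\binom nk$ graphs are distinct and chordal, of width $k$. Adding any edge creates a complete set of size $k+2$, so $G_K$ is the only correct output for its model. In $G_K$, a test $I(x,y|Z)$ is false unless $K\subseteq Z$, because a node of $K\setminus Z$ is adjacent to all the others.

Fix the random choices, and consider the run, limited to $q$ tests, in which every answer is false. Its conditioning sets contain at most $q\binom tk$ of the sets $K$. For any other $K$ it is the true run, and its output is correct for at most one of them. Averaging over the random choices gives

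$$q\binom tk+1\ \ge\ \frac12\binom nk .$$

Since $\binom nk\ge4$, this is impossible for $t<k$. For $t\ge k$ it gives the first bound.

2. Let $G_0$ consist of a fixed complete set of $k+1$ nodes and $n-k-1$ isolated nodes. For each pair $e$ of isolated nodes, $G_0+e$ is chordal of width $k$. A test distinguishes it from $G_0$ only if the tested pair is $e$.

Fix the random choices, and consider the run on $G_0$. It is also the run on $G_0+e$ for all but at most $q$ pairs $e$. Its output is correct for $G_0+e$ only if it is chordal of width $k$ and contains $e$. By (F1), this happens for at most $kn$ pairs. Averaging gives $q+kn\ge\frac12\binom{n-k-1}2$. □

An algorithm that never errs, with expected cost at most $Q$, finishes within $2Q$ tests with probability at least $1/2$. Also, $\binom nk/\binom tk\ge(n/t)^k$. Hence, for each fixed $k\ge1$ and large $n$, Theorem 5 is optimal up to a constant factor, uniformly in $t$. Theorem 3 is likewise optimal for $t=k$. At that order, the term $k^{O(1)}\binom nk$ in Theorem 4 is within a polynomial in $k$ of the lower bound.

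## 6 CONCLUDING REMARKS

Under the hypothesis of de Campos and Huete (1997), a minimal chordal I-map can be learned with the smallest possible width and, for fixed treewidth, with an asymptotically optimal expected number of tests at every feasible order. The exponent $k+2$ of Korhonen et al. (2024) falls to $k$ for $k\ge2$, and cannot fall further.

Two quantitative questions remain. First, our optimal bound for non-chordal graphs uses randomization. Fixing the random choices in Theorem 4 gives a deterministic algorithm with $O_k(n^{k+1}+n^2)$ tests of order at most $k$, and we do not know whether the extra factor $n$ can be removed, as it can for decomposable models. Second, we have not optimized the dependence on $k$ in Theorem 5.

Like the results they strengthen, our theorems assume exact answers and a model isomorphic to an undirected graph. The proofs use the fact that enlarging a conditioning set preserves independence, so models isomorphic to directed acyclic graphs would require a different argument.
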